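\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[The Hurst parameter in irregular noise]{Optimal estimation of the Hurst parameter and local asymptotic normality in irregular additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A fractional Brownian motion with Hurst index $H\in(0,1)$ is sampled at $n$ points of $[0,1]$ with additive independent errors. For Gaussian errors, the optimal rate for $H$ is known to be $n^{-1/(4H+2)}$. We show that this rate is optimal if and only if the errors have finite Fisher information. Under a growth condition on the Hellinger modulus $\omega$ of the error density, the optimal rate is $N^{-1/2}$, where $N=n\,\omega(N^{-H})$. For uniform errors this gives $n^{-1/(2H+2)}$. Under a tail condition, a single estimator attains this rate without knowing the density, and it satisfies a studentised central limit theorem. We also prove the LAN property for every $H$, without assuming that the density is continuous, and obtain an efficient estimator when the density is known.
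\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Setting}
Let $W^H$ be a fractional Brownian motion, with $\Var(W^H_t-W^H_s)=|t-s|^{2H}$. The data are
\begin{equation}\label{model}
Z_i=X_i+\xi_i,\qquad X_i=\sigma W^H_{i/n},\qquad 1\le i\le n,
\end{equation}
where the $\xi_i$ are i.i.d.\ with density $f$ and independent of $W^H$.

For Gaussian noise of known variance, Szymanski \cite{Szy} constructed asymptotically normal estimators of $H$ and $\sigma$ with rates $n^{-1/(4H+2)}$ and $n^{-1/(4H+2)}\log n$. He proved that these rates are minimax for all $H\in(0,1)$. Here we allow $f$ to be discontinuous, unbounded, one-sided or heavy-tailed, and to be unknown.

\subsection{Main results and organization of the paper}
Write $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $h_f(t)=h(f,f(\cdot-t))$. Define the modulus $\omega$ and the effective sample size $N=N_n(H)$ by
\begin{equation}\label{defN}
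\omega(\delta)=\sup_{|t|\le\delta}h_f^2(t),\qquad N=n\,\omega(N^{-H}).
\end{equation}
Under a growth condition on $\omega$, the minimax rates for $H$ and $\sigma$ are $N^{-1/2}$ and $N^{-1/2}\log n$. The following cases are all covered.
\[
\begin{array}{l|c|c}
\text{noise}&\text{order of }\omega(\delta)&\text{rate for }H\\ \hline
\text{Gaussian, Laplace, Cauchy}&\delta^2&n^{-1/(4H+2)}\\
\text{triangular}&\delta^2\log(1/\delta)&(n\log n)^{-1/(4H+2)}\\
\text{uniform, exponential, Pareto}&\delta&n^{-1/(2H+2)}\\
\text{Gamma with shape }\beta<2&\delta^\beta&n^{-1/(2\beta H+2)}
\end{array}
\]

The results are stated in Section \ref{sec:results}. Theorem \ref{thm:clt} gives an estimator that attains these rates without knowing $f$ or $\omega$, together with confidence intervals. Theorem \ref{thm:lan} shows that the experiment is locally asymptotically normal (LAN), although the location model generated by $f$ need not be. Theorem \ref{thm:opt} gives the lower bounds and, for known $f$, an efficient estimator. Theorem \ref{thm:iff} identifies, among all noise distributions, those for which the rate of \cite{Szy} is optimal. Sections \ref{sec:prelim} to \ref{sec:opt} contain the proofs.

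We do not compute the information matrix in closed form, and we do not claim efficiency when $f$ is unknown. The estimators are randomised and are not designed for fast computation.

\subsection{Relation to other works}
The rate $n^{-1/(4H+2)}$ was found by Gloter and Hoffmann \cite{GH} for $H>1/2$. It was extended to all $H$ in \cite{Szy}, and to rough volatility in \cite{CHLRS}. Szymanski and Takabatake \cite{ST} proved the LAN property and obtained explicit efficient variances for Gaussian moving average noise. Like them, we use non-diagonal rate matrices of the kind introduced in \cite{BF}. Zhang and Xiao \cite{ZX} recently proved LAN for a stationary fractional autoregression in log-chi-square noise. Their sampling step is fixed, and their proof uses the smoothness and log-concavity of that density.

Faster rates under irregular noise are known for semimartingales. Bibinger, Jirak and Rei\ss\ \cite{BJR} obtained the optimal rate $n^{-1/3}$ for the volatility under one-sided noise of exponential type; see also \cite{BGJ}. This exponent agrees with the third row of the table at $H=1/2$. Their lower bound cuts the path into independent Brownian bridges, which is impossible for $H\ne1/2$. For the role of the Hellinger modulus in location problems, see \cite{IH,CV,WG}.

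Several devices below are borrowed. Smoothing the noise before maximising a likelihood is studied in \cite{GLPV}. Our estimating equation is an analogue of the cross-relation of blind channel identification \cite{XLTK}, and we make it invertible by taking a tuning constant large, as in \cite{BJR}. Splitting a perturbation across scales goes back to \cite{GH}. The LAN proof treats \eqref{model} as a loss of information from a Gaussian experiment, in the spirit of \cite{LY88}. It requires a form of filter stability, a subject studied for Markov signals and nondegenerate observations in \cite{vH}. Neither property holds here. Instead we rotate three posterior samples into one another, adapting Pfister's argument \cite{Pf} for the absence of symmetry breaking.

\section{Non-vanishing noise with a general density}\label{sec:results}

\subsection{Presentation of the model}
The parameter $\theta=(H,\log\sigma)$ ranges over a compact rectangle $\Theta\subset(0,1)\times\R$ with non-empty interior. We write $\PP^n_\theta$ for the law of \eqref{model}. The function $\omega$ is continuous, nondecreasing and positive on $(0,\infty)$, so \eqref{defN} has a unique solution. The triangle inequality gives
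\begin{equation}\label{doubling}
\omega(\lambda\delta)\le(1+\lambda)^2\omega(\delta),\qquad\lambda,\delta>0.
\end{equation}

\begin{assumption}\label{A1}
There are $\alpha\in(0,1]$ and $c_0,\delta_0>0$ such that $\omega(\lambda\delta)\ge c_0\lambda^\alpha\omega(\delta)$ whenever $\lambda\ge1$ and $0<\lambda\delta\le\delta_0$.
\end{assumption}

This holds if $\omega$ is comparable near $0$ to a regularly varying function of positive index. The next condition is used only when $f$ is unknown.

\begin{assumption}\label{A2}
Either $f$ has moments of all orders, or $f$ has a moment of some positive order and is monotone near $+\infty$ and near $-\infty$.
\end{assumption}

Until Section \ref{sec:lan}, the constants $c,C>0$, and those implicit in $\asymp$, depend only on $\Theta,\alpha,c_0$ and on any subscripts. All statements are for $n$ larger than a threshold that may depend on $f$ but not on $\theta$. By \eqref{doubling} and Assumption \ref{A1}, we have $n^{1/4}\le N\le n^{1-c}$. We use the rate matrix
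\[
\varphi_n=\frac1{\sqrt N}\begin{pmatrix}1&0\\ \log N&1\end{pmatrix}.
\]

\subsection{Construction of the estimator}
Local averages do not exploit the singularities of $f$. We replace them by local location estimators learnt from the data.

Let $K(x)=e^x/(1+e^x)^2$. For a density $g$, let $g_\delta$ be its convolution with $\delta^{-1}K(\cdot/\delta)$. We simulate i.i.d.\ variables $\xi_i'$ with density $K$ and set $\widetilde Z_i=Z_i+\delta\xi'_i$. The noise in $\widetilde Z$ has density $f_\delta$.

Given $(k,\delta,g)$ with $k\ge4$, we define $T(y)$ for $y\in\R^k$ as follows. Put $s_i=(2i-k-1)/k$, and let $(a_y,b_y)$ be the least squares fit of $a+bs_i$ to $y_i$. Draw $\Upsilon$ uniformly in $[0,\delta]^2$. A point $(a,b)$ of the lattice $(a_y,b_y)+\Upsilon+\delta\Z^2$ is \emph{admissible} if $|y_i-a-bs_i|\le n$ for at least $3k/4$ indices. There are finitely many such points. Then $T(y)$ is the first coordinate of the admissible point maximising
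\[
\prod_{i=1}^kg_\delta(y_i-a-bs_i).
\]
Ties are broken lexicographically, and $T(y)=a_y$ if no point is admissible. The lattice, as a random set, is independent of $y$, and $T(y+a+bs)=T(y)+a$.

For $y=(y^0,y^1,y^2)\in\R^{3k}$ let
\[
D(y)=T(y^0)-2T(y^1)+T(y^2),
\]
with a fresh $\Upsilon$ at each evaluation of $T$. For a sequence $y$ and $d\ge k$, write $y[i_0,d]=(y_{i_0+ld+i})_{0\le l\le2,\,1\le i\le k}$. Adding an affine function of the index to $y$ does not change $D(y[i_0,d])$.

The \emph{$\ell$-cells} of an interval of integers are obtained by cutting it into consecutive blocks $\{i_0+1,\dots,i_0+\ell\}$ and keeping every other complete block. For $j=1,2,3$, let $E_j=\{i:(2j-2)n/5<i\le(2j-1)n/5\}$. If one of the steps below is undefined, the estimator takes an arbitrary value.

\medskip\noindent\emph{Step 1: a pilot.} Put $b=\lceil\log^{10}n\rceil$, $d_0=\lfloor n/(6b)\rfloor$ and
\[
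\widetilde X_j=(\log n)\arg\sum_{1\le l\le\sqrt n}\exp(\ii Z_{jd_0+l}/\log n),\qquad0\le j\le b.
\]
As in \cite{IL}, equate the mean over $j$ of $(\widetilde X_j-2\widetilde X_{j+l}+\widetilde X_{j+2l})^2$ to $\sigma^2(4-4^H)(ld_0/n)^{2H}$, for $l=1,2$. Let $\theta^\circ=(H^\circ,\log\sigma^\circ)$ be the point of $\Theta$ with $nH^\circ\in\Z$ that is closest to the solution. Set $\delta_m=(m/n)^{H^\circ}$ for $m\ge1$.

\medskip\noindent\emph{Step 2: learning $T$.} Let $R_n=\lceil\exp(\log^2n)\rceil$. The dictionary $\mathcal G_k$ consists of the densities $\phi^2/\int\phi^2$, where $\phi\ge0$ is a nonzero compactly supported step function with at most $n/(k\log^7n)$ jumps. Its values and jump locations must lie in $\{j/R_n:j\in\Z,\ |j|\le R_n^2\}$. If $f$ is known, we add it to $\mathcal G_k$.

Consider the triples $(k,m,g)$ with $4\le k\le m\le n/\log^7n$ and $g\in\mathcal G_k$. Build $D$ and $\widetilde Z$ from $(k,\delta_k,g)$, and average
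\begin{equation}\label{loss}
\min\big(D(\widetilde Z[i_0,k])^2/\delta_m^2,\ \log n\big)
\end{equation}
over the $3k$-cells of $E_1$. Among the triples whose average is at most $1$, select one with the smallest $m$. It is kept from now on.

\medskip\noindent\emph{Step 3: an unbiased equation.} For an integer $L\ge1$, put $d=Lm$ and use the coordinates
\[
\theta(x)=\theta^\circ+\big(x_1,\ x_2+x_1\log(n/d)\big),\qquad|x|_\infty\le e_n:=\log^{-2}n.
\]
For each $9d$-cell and each $x$, simulate a fresh signal $X'$ with parameter $\theta(x)$. Define $F(x)=(F_0(x),F_1(x))$ by
\[
F_j(x)=\cos\frac{D\big(\widetilde Z[i_0,2^jd]+X'[0,2^{j+1}d]\big)}{\delta_d}
-\cos\frac{D\big(\widetilde Z[i_0,2^{j+1}d]+X'[0,2^jd]\big)}{\delta_d}.
\]
At the true parameter the two terms have the same law, whatever $f$ and $T$ are.

Let $\widehat\Psi(x)$ be the average of $F(x)$ over the $9d$-cells of $E_2$, for $x\in(e_n/n)\Z^2$ with $|x|_\infty\le e_n$. Let $\widehat{\mathcal J}_L$ be the matrix with columns $(\widehat\Psi(e_n,0)-\widehat\Psi(0))/e_n$ and $(\widehat\Psi(0,e_n)-\widehat\Psi(0))/e_n$. Select the smallest $L$ such that $\|\widehat{\mathcal J}_L^{-1}\|\le L$, and let $\widetilde x$ minimise $|\widehat\Psi|$ on the grid.

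\medskip\noindent\emph{Step 4: one Newton step.} Put $B=\lfloor\log n\rfloor$, and call \emph{batches} the first $B$ of the $\lfloor n/(11B)\rfloor$-cells of $E_3$. Let $A_b\in\R^2$ be the average of $\widehat{\mathcal J}_L^{-1}F(\widetilde x)$ over the $9d$-cells of batch $b$. With $\bar A$ the mean of the $A_b$, set
\[
\widehat\theta_n=(\widehat H_n,\log\widehat\sigma_n)=\theta(\widetilde x-\bar A),\qquad
\widehat v_n^2=B^{-2}\sum_{b=1}^B(A_{b,1}-\bar A_1)^2.
\]

\begin{theorem}\label{thm:clt}
Let Assumption \ref{A1} hold. Suppose that Assumption \ref{A2} holds or that $f$ is known. Then, uniformly in $\theta\in\Theta$, we have $\PP(c\le\widehat v_n\sqrt N\le C)\to1$, the sequence $\varphi_n^{-1}(\widehat\theta_n-\theta)$ is tight, and
\[
\Big(\frac{\widehat H_n-H}{\widehat v_n},\ \frac{\widehat\sigma_n-\sigma}{\sigma\,\widehat v_n\log N}\Big)\longrightarrow(G,G)
\]
in distribution, where $G$ is standard Gaussian.
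\end{theorem}

\subsection{The LAN property}

\begin{theorem}\label{thm:lan}
Let Assumption \ref{A1} hold and let $\theta$ be interior to $\Theta$. There are random vectors $\zeta_n$ and deterministic symmetric matrices $\mathcal I_n$, with eigenvalues in a compact subset of $(0,\infty)$, such that the following holds under $\PP_\theta^n$. We have $\mathcal I_n^{-1/2}\zeta_n\to\mathcal N(0,\mathrm{Id})$ in distribution, and for every bounded sequence $u_n$ in $\R^2$,
\[
\log\frac{d\PP^n_{\theta+\varphi_nu_n}}{d\PP^n_\theta}=u_n^\top\zeta_n-\tfrac12u_n^\top\mathcal I_nu_n+o_\PP(1).
\]
\end{theorem}

Thus the model is LAN with rate matrix $\varphi_n\mathcal I_n^{-1/2}$ and identity information. We do not assert that $\mathcal I_n$ converges.

\subsection{Optimality}
As in \cite{GH,Szy}, we call $r_n(H)$ a \emph{lower rate} for $H$ if, for some $c>0$,
\[
\liminf_{n\to\infty}\ \inf_{\widehat H}\ \sup_{\theta\in\Theta}\PP_\theta^n\big(|\widehat H-H|\ge c\,r_n(H)\big)>0.
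\]
The definition for $\sigma$ is the same. The estimators may be randomised and may use the noise distribution.

\begin{theorem}\label{thm:opt}
Let Assumption \ref{A1} hold.
\begin{enumerate}
\item[(i)] $N^{-1/2}$ is a lower rate for $H$, and $N^{-1/2}\log n$ is a lower rate for $\sigma$.
\item[(ii)] If $f$ is known, there is an estimator such that $\varphi_n^{-1}(\widehat\theta_n^{\,\rm eff}-\theta)=\mathcal I_n^{-1}\zeta_n+o_\PP(1)$ at every interior $\theta$. It is therefore efficient in the sense of H\'ajek and Le Cam.
\end{enumerate}
\end{theorem}

The last result makes no assumption on the noise, which may have atoms or a singular part.

\begin{theorem}\label{thm:iff}
Let the $\xi_i$ have an arbitrary known distribution. There is an estimator for which $n^{1/(4H+2)}(\widehat H-H)$ is tight, uniformly on $\Theta$. The sequence $n^{-1/(4H+2)}$ is a lower rate for $H$ if and only if the noise has an absolutely continuous density with $\int f'^2/f<\infty$.
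\end{theorem}

\section{Preliminaries}\label{sec:prelim}

\subsection{The noise}

\begin{lemma}\label{lem:noise}
\begin{enumerate}
\item[(i)] $h^2(f,f_\delta)\le C\omega(\delta)$, and $\int(f_\delta^{(j)})^2/f_\delta\le C\omega(\delta)\delta^{-2j}$ for $j=1,2$.
\item[(ii)] $\int(f_\delta(\cdot-r)-f_\delta)^2/f_\delta\le C\omega(\delta)(r/\delta)^2e^{|r|/\delta}$.
\item[(iii)] There is $t_0\in(0,\delta_0]$, depending on $f$, such that $h_f^2(t)\ge c\,\omega(|t|\wedge t_0)$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\widetilde K\le2K$ be a density, and let $p$ be the convolution of $f$ with $\delta^{-1}\widetilde K(\cdot/\delta)$. Convexity of $h^2$ and \eqref{doubling} give
\[
h^2(f,p)\le\int\omega(\delta|z|)\widetilde K(z)\,dz\le C\omega(\delta).
\]
Since $|K^{(j)}|\le K$, this applies both to $K$ and to $K+K^{(j)}$. In the second case $p=f_\delta+\delta^jf_\delta^{(j)}\le2f_\delta$. Hence $\int(p-f_\delta)^2/f_\delta\le6h^2(p,f_\delta)\le C\omega(\delta)$.

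(ii) Write the difference as an integral of $f_\delta'$. Apply Cauchy--Schwarz, (i), and the inequality $f_\delta(x-s)\le e^{|s|/\delta}f_\delta(x)$.

(iii) By Plancherel, $h_f^2(t)=\int4\sin^2(t\lambda/2)\,\nu(d\lambda)$ for a probability measure $\nu$. Averaging over $t\in[0,\delta]$ for the lower bound, we get $\omega(\delta)\asymp\int\min(1,\delta^2\lambda^2)\,d\nu$. So, for $A\ge1$ and $0<At\le\delta_0$,
\[
\omega(At)\le CA^2t^2\int_{|\lambda|\le1/t}\lambda^2\,d\nu+C\omega(t)\le CA^2h_f^2(t)+CA^{-\alpha}\omega(At).
\]
Taking $A$ large gives $h_f^2(t)\ge c\,\omega(t)$ for $t\le\delta_0/A$. Beyond this point, $h_f^2$ is bounded below, because it is continuous, positive and tends to $2$. Now take $t_0$ small enough.
\end{proof}

Below, $\varepsilon$ denotes a vector of i.i.d.\ variables with density $f_\delta$. Let $\chi(r)=\E\phi(r+\varepsilon)$, where $\phi$ is bounded and possibly randomised. Differentiating the product density and using Lemma \ref{lem:noise}(i), we obtain for every constant $z$
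\begin{equation}\label{score}
\begin{aligned}
|\partial_v\chi(r)|&\le C\delta^{-1}\sqrt{\omega(\delta)}\,|v|_2\,\|\phi(r+\varepsilon)-z\|_{L^2},\\
|\partial_v^2\chi(r)|&\le C\delta^{-2}\big(\omega(\delta)|v|_2^2+\sqrt{\omega(\delta)}\,|v|_4^2\big)\|\phi\|_\infty.
\end{aligned}
\end{equation}

Call a random vector $R$ \emph{moderate} if it is independent of $\varepsilon$ and of the variables $\Upsilon$, and if $\PP(|R|_\infty>y\delta)\le Ce^{-cy^2}$ for all $y>0$. When $\delta\asymp(k/n)^H$, the vector $(X_{i_0+i}-X_{i_0})_{1\le i\le3k}$ is moderate, by self-similarity and the inequalities of Dudley and Borell.

\begin{lemma}\label{lem:transfer}
Suppose that $k\omega(\delta)\le C$ and that $R$ is moderate, of dimension at most $3k$. Let $A$ be a possibly random set, independent of $(R,\varepsilon)$. Put $p_0=\PP(\varepsilon\in A)$ and $p_R=\PP(R+\varepsilon\in A)$. Then $p_0\le C\sqrt{p_R}$, and $p_R\le C_q\log^{-q}(e/p_0)$ for every $q>0$.
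\end{lemma}

\begin{proof}
Let $|r|_\infty\le y\delta$. By Lemma \ref{lem:noise}(ii), both likelihood ratios between $\varepsilon$ and $r+\varepsilon$ have second moment at most $\exp(Ce^{2y})$. Take for $y$ a constant with $\PP(|R|_\infty\le y\delta)\ge1/2$. Cauchy--Schwarz gives $p_0^2\le C\PP(r+\varepsilon\in A)$, and integration in $r$ proves the first claim. In the same way, $p_R\le Ce^{-cy^2}+\exp(Ce^{2y})\sqrt{p_0}$ for all $y\ge0$. Choose $y=\frac14\log\log(e/p_0)$.
\end{proof}

\begin{lemma}\label{lem:loc}
Let $k=\lceil n/N\rceil$ and $\frac12\le\delta N^H\le2$. Let $T$ be built from $(k,\delta,g)$, where $kh^2(f,g)\le n^{-c}$. For moderate $R$ and every $q>0$,
\[
\PP(|T(R+\varepsilon)|>x\delta)\le C_qx^{-q},\qquad1\le x\le\log n.
\]
If $g=f$, this holds for $1\le x\le\delta^{-1/2}$.
\end{lemma}

\begin{proof}
We have $k\omega(\delta)\asymp1$ and $h^2(f,g_\delta)\le C\omega(\delta)$. Since $h_{g_\delta}\ge h_f-2h(f,g_\delta)$, Lemma \ref{lem:noise}(iii) and Assumption \ref{A1} give
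\[
kh^2_{g_\delta}(t)\ge c\big((|t|\wedge t_0)/\delta\big)^\alpha,\qquad|t|\ge C\delta.
\]
Condition on the lattice, and let $(a_0,b_0)$ be its point in $[0,\delta)^2$. Suppose first that the variables $y_i-a_0-b_0s_i$ are i.i.d.\ with density $g_\delta$.

By Hoeffding's inequality, $(a_0,b_0)$ is admissible with probability at least $1-e^{-ck}$. In that case every admissible point $(a_0,b_0)+\delta z$ has $|z|_1\le Cn/\delta$, because $\delta|z_1+z_2s_i|\le2n$ for half of the indices.

For each $z$, at least $k/5$ indices satisfy $|z_1+z_2s_i|\ge|z|_1/2$. Let $|z|_1\ge C$, and apply Markov's inequality to the square root of the likelihood ratio. The likelihood at $(a_0,b_0)+\delta z$ reaches that at $(a_0,b_0)$ with probability at most
\[
\exp\Big(-\frac12\sum_ih^2_{g_\delta}\big(\delta(z_1+z_2s_i)\big)\Big)\le\exp\big(-c(|z|_1\wedge(t_0/\delta))^\alpha\big).
\]
Sum over $x-1<|z|_1\le Cn/\delta$, and note that $k\ge\delta^{-\alpha/2}$. For $x\le\delta^{-1/2}$, the event that no point is admissible or $|T|>x\delta$ has probability at most $Ce^{-cx^\alpha}$.

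Replacing the noise density $g_\delta$ by $f_\delta$ adds at most $\sqrt k\,h(f,g)$ to this probability. This term is absorbed in the stated ranges of $x$. Finally, apply Lemma \ref{lem:transfer} to $R-a_0-b_0s$.
\end{proof}

\subsection{The signal}
Fix a smooth nonzero function $\psi\ge0$ supported in $(-\frac12,\frac12)$, and a Gaussian white noise $\mathcal W$ on $(0,\infty)\times\R$. For a suitable smooth function $\kappa_H>0$, we may take
\begin{equation}\label{rep}
W^H_t=\kappa_H\iint a^{H-1}\Big(\psi\Big(\frac{t-b}a\Big)-\psi\Big(\frac{-b}a\Big)\Big)\mathcal W(da,db).
\end{equation}
Indeed, the integral is Gaussian and self-similar, with stationary increments. This couples all values of $H$, and scaling gives
\begin{equation}\label{dH}
\|\partial_H^j(W_t^H-W_s^H)\|_{L^2}\le C_j|t-s|^H(1+|\log|t-s||)^j.
\end{equation}
If $\mu$ is a finitely supported measure of total mass zero, then $\Var\mu(W^H)\asymp\int|\widehat\mu(\lambda)|^2|\lambda|^{-2H-1}d\lambda$.

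Let $\psi_{a,b}$ be the sequence $\psi((i/n-b)/a)-\psi(-b/a)$, $i\in\Z$. For finitely supported sequences $y$, we have
\begin{equation}\label{bessel}
a^{2H}\sum_{l\in\Z}(y\cdot\psi_{a,b+al})^2\le C\Var(y\cdot X).
\end{equation}
To see this, scale to $a=1$ and let $\phi=\sum_lc_l\psi(\cdot-b-l)$ with $\sum c_l^2=1$. The supports are disjoint, so $\int|\widehat\phi|^2|\lambda|^{2H+1}\le\int|\widehat\phi|^2(1+\lambda^4)\le C$. Cauchy--Schwarz gives $\mu(\phi)^2\le C\Var\mu(W^H)$, which is \eqref{bessel} by duality.

For $\eta>0$ define
\[
U^\eta_t=\kappa_H\iint_{a\le\eta}a^{H-1}\psi\Big(\frac{t-b}a\Big)\mathcal W(da,db),\qquad V^\eta=W^H-U^\eta.
\]
The process $U^\eta$ is stationary. Its spectral density is a multiple of $\int_0^\eta a^{2H}|\widehat\psi(a\lambda)|^2da$, which is comparable to $(1+|\lambda|)^{-2H-1}$ for fixed $\eta$. The process $V^\eta$ is smooth, with $\E|(V^\eta)''_t|^2\le C\eta^{2H-4}$. For $t\ge0$, the pair $(V^\eta,(U_s^\eta)_{s\le t})$ is independent of $(U^\eta_s)_{s\ge t+\eta}$.

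We use the following result \cite[Theorem 1]{CDP}. Let $(Y_1,\dots,Y_M)$ be a centred Gaussian vector with covariance $\Sigma$, and let $\Sigma_0$ be the block diagonal part of $\Sigma$. If $p>0$ and $\Sigma\le p\Sigma_0$, then $\E\prod\phi_j(Y_j)\le\prod(\E\phi_j(Y_j)^p)^{1/p}$ for all measurable $\phi_j\ge0$. If $\Sigma\ge p\Sigma_0$, the reverse inequality holds.

\begin{lemma}\label{lem:cells}
Take $M$ of the $\ell$-cells of an interval in $\{1,\dots,n\}$. Let $G_j$ be a function of $X$ on the $j$th cell and of auxiliary variables, and suppose that it is unchanged when an affine function is added to $X$. The auxiliary variables are independent across cells and independent of $W^H$.
\begin{enumerate}
\item[(i)] If $|G_j|\le1$, then $\E\exp(t\sum(G_j-\E G_j))\le e^{CMt^2}$ for all $t$, and $\Var\sum G_j\ge c\sum\Var G_j$.
\item[(ii)] Let $\mathcal P$ be generated by $(W_s^H)_{0\le s\le t}$ and by variables independent of $W^H$ and the auxiliary variables. Let the cells and functions be chosen $\mathcal P$-measurably, with $\ell\le\ell_0\le n\eta$ and all cells beyond $n(t+\eta)$. Compare the law of $(G_j)$ given $\mathcal P$ with the law obtained by treating these choices as deterministic. Their expected total variation distance is at most $C(\ell_0/n)^{3/2-H}\eta^{H-2}$.
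\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu_j$ be a \emph{contrast} on the $j$th cell, that is, a measure on its sampling times that annihilates affine functions. Then $\mu_j=g_j''$, where $g_j$ is continuous, piecewise linear and supported in the cell. Put $\mu=\sum\mu_j$ and $g=\sum g_j$, and scale the cells to length one.

Since $|\widehat g_j|\le\|g_j\|_2$, Plancherel gives $\int_{|\lambda|>1}|\widehat g_j|^2\ge(2\pi-2)\|g_j\|_2^2$. Hence
\begin{equation}\label{riesz}
\Var\mu(U^1)=\sum_j\Var\mu_j(U^1)\ge c\|g\|_2^2.
\end{equation}
Separating $|\lambda|\le1$ from $|\lambda|>1$, we get
\[
\Var\mu(U^1)\le\Var\mu(W^H)\le C\|g\|_2^2+C\Var\mu(U^1)\le C\Var\mu(U^1).
\]
The same holds for each $\mu_j$. So the vector of all contrasts satisfies $c\Sigma_0\le\Sigma\le C\Sigma_0$.

Represent the auxiliary variables as functions of independent Gaussian variables, and apply the result of \cite{CDP} to $\exp(t(G_j-\E G_j))$. The upper inequality and Hoeffding's lemma give the first part of (i). Expanding the lower inequality at $t=0$ gives the second.

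For (ii), condition further on $V^\eta$ and $(U^\eta_s)_{s\le t}$. The contrasts of $W^H$ then have the law of those of $U^\eta$, shifted by those of $V^\eta$. Note that $\mu(V^\eta)=\int g\,(V^\eta)''$. By \eqref{riesz} and scaling, the shift changes this Gaussian law in total variation by at most
\[
\sup_\mu\frac{|\mu(V^\eta)|}{(\Var\mu(U^\eta))^{1/2}}\le C(\ell_0/n)^{3/2-H}\|(V^\eta)''\|_{L^2[0,1]}.
\]
Taking expectations compares both laws in (ii) with the unshifted one.
\end{proof}

\section{Proof of Theorem \ref{thm:clt}}

\subsection{Outline of the proof}
The first proposition says that Step 2 finds the right scale.

\begin{proposition}\label{prop:learn}
With probability tending to one, uniformly on $\Theta$, Steps 1 and 2 return values such that $|\theta^\circ-\theta|\le\log^{-4}n$, $k\asymp m\asymp n/N$, and
\begin{equation}\label{tight}
\PP(|D(\varepsilon)|>z\delta_m)\le C/z,\qquad1\le z\le\sqrt{\log n}.
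\end{equation}
In \eqref{tight} the selected values are held fixed and $\delta=\delta_k$.
\end{proposition}

Treat such values as deterministic, and fix $L$. Define $x^*$ by $\theta(x^*)=\theta$, so that $|x^*|\le C\log^{-3}n$. Put $\Psi(x)=\E_\theta F(x)$ and $\mathcal J_L=\nabla\Psi(x^*)$.

\begin{proposition}\label{prop:eq}
For $n$ large, depending on $L$, and $|x|_\infty\le e_n$, the following hold.
\begin{enumerate}
\item[(i)] $\Psi(x^*)=0$, and the derivatives of $\Psi$ of order at most two are bounded by $C_L$.
\item[(ii)] The smallest singular value of $\mathcal J_L$ is at least $c-C/\log(2L)$.
\item[(iii)] $|y^\top\mathcal J_L|\le C_L(\Var y^\top F(x))^{1/2}+C_Le_n|y|$ for all $y\in\R^2$.
\end{enumerate}
\end{proposition}

\subsection{Completion of the proof}
Choose a constant integer $L_0$ such that the bound in Proposition \ref{prop:eq}(ii) exceeds $2/L_0$. By Lemma \ref{lem:cells}(ii), we may treat the outcome of Steps 1 and 2 as deterministic in Step 3, for each $L\le L_0$.

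Lemma \ref{lem:cells}(i) and a union bound give $|\widehat\Psi-\Psi|\le N^{-1/2}\log n$ on the whole grid, with probability tending to one. On this event $\|\widehat{\mathcal J}_L-\mathcal J_L\|\le Ce_n$ for all $L\le L_0$. So the selected $L$ is at most $L_0$, and $\|\mathcal J_L^{-1}\|\le2L_0$. It follows that $|\Psi(x)|\asymp|x-x^*|$ on the box, and hence $|\widetilde x-x^*|\le CN^{-1/2}\log n$. By Taylor's formula,
\begin{equation}\label{newton}
|\widetilde x-x^*-\widehat{\mathcal J}_L^{-1}\Psi(\widetilde x)|\le Ce_n|\widetilde x-x^*|=o(N^{-1/2}).
\end{equation}

Next apply Lemma \ref{lem:cells}(ii) to each batch in turn, with $\eta=1/(12B)$. The total error is at most $CB^3N^{-1/2}$, which tends to zero. We may therefore assume that, given Steps 1 to 3, the $A_b$ are i.i.d.\ with mean $\widehat{\mathcal J}_L^{-1}\Psi(\widetilde x)$.

Each batch contains $\asymp N/B$ cells. If $y^\top$ is the first row of $\widehat{\mathcal J}_L^{-1}$, then $|y^\top\mathcal J_L|\to1$, so Proposition \ref{prop:eq}(iii) gives $\Var y^\top F(\widetilde x)\ge c$. By Lemma \ref{lem:cells}(i),
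\[
\Var A_{b,1}\asymp B/N,\qquad\E|A_b-\E A_b|^4\le C(B/N)^2.
\]
Chebyshev's inequality gives $B\widehat v_n^2/\Var A_{1,1}\to1$ in probability. Put $\widehat x=\widetilde x-\bar A$. By \eqref{newton} and Lyapunov's theorem, $\sqrt N(\widehat x-x^*)$ is tight and $(\widehat x_1-x_1^*)/\widehat v_n\to G$. Finally, $\widehat H_n-H=\widehat x_1-x^*_1$ and
\[
\log(\widehat\sigma_n/\sigma)=\widehat x_2-x_2^*+(\widehat x_1-x_1^*)(\log N+O(1)).
\]
This proves the theorem. \qed

\subsection{Proof of Proposition \ref{prop:learn}}
\emph{The pilot.} Put $u=1/\log n$. The average of $e^{\ii uZ_{jd_0+l}}$ over $l\le\sqrt n$ is within $n^{-c}$, in $L^2$, of $e^{\ii uX_{jd_0}}\E e^{\ii u\xi_1}$. Also $\E e^{\ii u\xi_1}\to1$, and $u\max_i|X_i|\to0$ in probability. So, up to a constant independent of $j$, we have $\widetilde X_j=X_{jd_0}+O_\PP(n^{-c})$ uniformly in $j\le b$.

The second differences of fractional Brownian motion have correlations $O(|j|^{2H-4})$. The two mean squares of Step 1 therefore have relative error $O_\PP(b^{-1/2})$. Hence $|\theta^\circ-\theta|=O_\PP(b^{-1/2}\log b)=o_\PP(\log^{-4}n)$. We now restrict attention to values $H^\circ$ with $|H^\circ-H|\le\log^{-4}n$.

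\medskip\noindent\emph{Uniform deviations.} Call the expectation of \eqref{loss}, for fixed $(H^\circ,k,m,g)$, the \emph{risk}. By Lemma \ref{lem:cells}(i), the average differs from the risk by more than $1/2$ with probability at most $2\exp(-cn/(k\log^2n))$. There are at most $n^3$ values of $(H^\circ,k,m)$. Moreover $\log|\mathcal G_k|\le Cn/(k\log^5n)$ and $n/k\ge\log^7n$. So all deviations are at most $1/2$ with probability tending to one.

\medskip\noindent\emph{A good candidate.} Let $k=\lceil n/N\rceil$ and $\delta=\delta_k\sim N^{-H}$. We claim that some $g\in\mathcal G_k$ satisfies $kh^2(f,g)\le n^{-c}$. This is clear if $f$ is known.

Otherwise fix $\kappa\in(0,1/2)$ with $(1+3\kappa)H<1$ on $\Theta$, and put $w=\delta^{1+\kappa}$. Averaging $\sqrt f$ over intervals of length $w$ produces a squared $L^2$ error of at most
\[
\frac1{2w}\int_{-w}^wh_f^2(t)\,dt\le\omega(w)\le C\delta^{\alpha\kappa}\omega(\delta).
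\]
If $f$ has all moments, discard the intervals outside $[-\delta^{-\kappa},\delta^{-\kappa}]$. This costs at most $\delta^3$.

In the other case of Assumption \ref{A2}, average only on a fixed interval outside which $f$ is bounded and has monotone tails. On the tails, round $\sqrt f$ down to an integer power of $1+w$. Replace it by zero where $|x|>\delta^{-p}$ or $f(x)<\delta^{p+3}$, with $p$ a large constant. By monotonicity this adds $O(w^{-1}\log n)$ jumps, and it adds $O(w^2+\delta^3)$ to the squared error.

In both cases there are $O(\delta^{-1-2\kappa})=o(N/\log^7n)$ jumps. Rounding to the grid of mesh $1/R_n$ costs less than any power of $n$, and normalising at most doubles the $L^2$ error. Since $\omega(\delta)/\delta^2$ is bounded below and $k\omega(\delta)\asymp1$, the claim follows.

For this $g$, Lemma \ref{lem:loc} gives $\E\min(D(\widetilde Z[i_0,k])^2/\delta_k^2,\log^2n)\le C$. So $(k,\lambda k,g)$ has risk at most $1/2$ for a large constant integer $\lambda$.

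\medskip\noindent\emph{The selected triple.} It follows that the selected triple has $k\le m\le Cn/N$ and risk at most $3/2$. In particular $k\omega(\delta_k)\le C$. Markov's inequality and the first bound of Lemma \ref{lem:transfer} give \eqref{tight}.

Choose a constant $z$ for which the bound in \eqref{tight} is at most $1/4$. Adding $3z\delta_m$ to the first $k$ coordinates of $\varepsilon$ adds the same amount to $D(\varepsilon)$. This shift therefore moves the law of $\varepsilon$ by at least $1/2$ in total variation. Hence $1/4\le k\omega(3z\delta_m)\le CkN/n$, which gives $k\ge cn/N$. \qed

\subsection{Proof of Proposition \ref{prop:eq}}
Let $X$ and $X'$ be independent signals with parameters $\theta(x)$ and $\theta(x')$, and set
\[
M_j(x,x')=\E\cos\big(D(X[0,2^jd]+X'[0,2^{j+1}d]+\varepsilon)/\delta_d\big).
\]
Since the increments are stationary,
\begin{equation}\label{swap}
\E_{\theta(x')}F_j(x)=M_j(x',x)-M_j(x,x').
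\end{equation}
In particular $\Psi(x^*)=0$.

By self-similarity we may take $X_i=\delta_d\sigma^\circ e^{x_2}W^{H^\circ+x_1}_{i/d}$, coupled by \eqref{rep}, and similarly for $X'$. In each of the three windows, subtract the values of the signals at the origin of the window. The equivariance of $T$ gives
\[
M_j=\operatorname{Re}\E[e^{\ii S}\chi(R)],\qquad\chi(r)=\E e^{\ii D(r+\varepsilon)/\delta_d}.
\]
Here $R\in\R^{3k}$ collects the increments of the two signals within the windows. The variable $S$ is centred Gaussian with variance $v_j(x)+v_{j+1}(x')$, where
\[
v_j(x)=(\sigma^\circ)^2e^{2x_2}4^{j(H^\circ+x_1)}(4-4^{H^\circ+x_1}).
\]
By \eqref{dH}, the derivatives of $S$ in $(x,x')$ are bounded in $L^2$. The derivatives of order $p$ of each coordinate of $R$ have $L^2$ norm at most $C_p\delta_k\log^p(2L)$. All these variables are Gaussian, and $k\omega(\delta_k)\le C$. So \eqref{score} bounds the first two derivatives of $M_j$ by $C_L$. This proves (i).

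At $x=x'=x^*$, the vector $R$ is moderate, with constants independent of $L$. Use \eqref{tight} with $z=L^{H^\circ/2}$, and then Lemma \ref{lem:transfer}. Since $\delta_d=L^{H^\circ}\delta_m$, we get
\[
\E|e^{\ii D(R+\varepsilon)/\delta_d}-1|^2\le L^{-H^\circ}+C\log^{-4}(2L)\le C\log^{-4}(2L).
\]
For any first derivative $\partial$, the first line of \eqref{score} with the constant $1$ now gives
\[
|\partial M_j-\partial\,\E\cos S|\le\E\big[|\partial S|\,|\chi(R)-1|\big]+\E|\nabla\chi(R)\cdot\partial R|\le C/\log(2L).
\]
Up to this error, row $j$ of $\mathcal J_L$ equals
\[
-\tfrac12e^{-(v_j+v_{j+1})/2}\,\nabla(v_{j+1}-v_j)=-\beta_j\,(\beta+j\log4,\ 2),
\]
where $\beta_j\asymp1$ and $|\beta|\le C$. This matrix is bounded, and its determinant is $-2\beta_0\beta_1\log4$. This proves (ii).

For (iii), differentiate $\E_{\theta(x')}y^\top F(x)$ in $x'$ at $x^*$. By \eqref{swap} and the bounds on $M_j$, the gradient is $-y^\top\mathcal J_L$ up to an error $C_Le_n|y|$. On the other hand, $y^\top F(x)$ is a randomised function of at most $9d\le CLk$ variables $X_i+\varepsilon_i$, and $\|\partial X_i\|_{L^2}\le C_L\delta_k$. The first line of \eqref{score}, with $z=\E y^\top F(x)$, bounds the gradient by $C_L(\Var y^\top F(x))^{1/2}$. \qed

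\section{Proof of Theorem \ref{thm:lan}}\label{sec:lan}

\subsection{Outline of the proof}
From now on, constants may depend on $f$ and on the fixed point $\theta$. We identify an interval $I$ with $\{i:i/n\in I\}$, and we define $X_i$ for all $i\in\Z$. By \eqref{rep}, the covariance of $X$ is
\[
\Sigma_\theta=\iint\rho_\theta(a)\,\psi_{a,b}\psi_{a,b}^\top\,da\,db,\qquad\rho_\theta(a)=\sigma^2\kappa_H^2a^{2H-2}.
\]
The first proposition shows that only the scales $a\asymp1/N$ carry information. In it, vectors and matrices are restricted to $\{1,\dots,n\}$.

\begin{proposition}\label{prop:bumps}
Let $p$ be the density of $Z$ when the signal is centred Gaussian with covariance at least $\Sigma_\theta/2$. For all $a>0$, $b\in\R$ and $\mathcal L\subset\Z$, and uniformly in $\theta\in\Theta$,
\[
a^{2H}\Big\|\sum_{l\in\mathcal L}\partial^2_{\psi_{a,b+al}}p\Big\|_{L^1}\le C\min\big(\Gamma(a),\sqrt{|\mathcal L|}\big),
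\]
where
\[
\Gamma(a)=\begin{cases}\sqrt N(aN)^c,&a\le1/N,\\ a^{-1/2},&1/N<a\le1,\\ \min(1,na^{-c}),&a>1.\end{cases}
\]
\end{proposition}

The second shows that the posterior distribution is local.

\begin{proposition}\label{prop:stab}
Let $I\subset I'\subset(0,1)$ be fixed closed intervals, with $I$ contained in the interior of $I'$. Uniformly over functions $F$ of $X_I$ with $|F|\le1$,
\[
\E\big|\E[F\mid Z,X_{\Z\setminus I'}]-\E[F\mid Z_{I'}]\big|\longrightarrow0.
\]
\end{proposition}

Together, they allow us to write the likelihood ratio as a product of many independent factors close to one.

\subsection{Preliminary: the precision kernel}
The sequence $(W_i^H)_{i\in\Z}$ has generalised spectral density $s(\lambda)=c_H\sum_j|\lambda+2\pi j|^{-2H-1}$. This means that $\Var\sum y_iW_i^H=(2\pi)^{-1}\int_{-\pi}^\pi|\widehat y|^2s$ whenever $\sum y_i=0$. Put
\[
Q_m=\frac{n^{2H}}{2\pi\sigma^2}\int_{-\pi}^\pi\frac{e^{\ii m\lambda}}{s(\lambda)}\,d\lambda,\qquad Y_i=\sum_jQ_{i-j}X_j.
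\]
The periodic function $1/s$ is smooth away from $0$, and its $j$th derivative is $O(|\lambda|^{2H+1-j})$. A dyadic partition of unity and integration by parts give
\begin{equation}\label{Q1}
|Q_m|\le Cn^{2H}(1+|m|)^{-2-2H}.
\end{equation}
In particular, for $1\le i\le n$ and fixed $\tau>0$,
\begin{equation}\label{Qfar}
\sum_{j:|j-i|\ge\tau n}|Q_{i-j}|\,(1+\|X_j\|_{L^2})\le C_\tau/n.
\end{equation}

The kernel is even and $\sum Q_m=0$. Moreover, $|\sum_{|m|\le r}m^2Q_m|\le Cn^{2H}r^{1-2H}$ for $r\ge1$. For $H<1/2$ this follows from \eqref{Q1}. For $H=1/2$ the kernel is supported on $|m|\le1$. For $H>1/2$, use \eqref{Q1} and $\sum m^2Q_m=0$, which holds because $(1/s)''(0)=0$. Taylor's formula therefore gives
\begin{equation}\label{Q2}
\Big|\sum_{|m|\le r}Q_m\chi(m)\Big|\le Cn^{2H}r^{-1-2H}\max_{0\le j\le3}\ \sup_{[-r,r]}r^j|\chi^{(j)}|.
\end{equation}
The same bound holds for $L^2$-valued functions $\chi$.

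The spectral representation gives $\Cov(Y_i,X_j)=1_{i=j}-1_{i=0}$. Let $I$ be a finite set with $0\notin I$. Then $Y_I$ is independent of $X_{\Z\setminus I}$ and has covariance $Q_I=(Q_{i-j})_{i,j\in I}$. Consequently, the density of $X_I$ given $X_{\Z\setminus I}$ is proportional to
\begin{equation}\label{gibbs}
\exp\Big(-\tfrac12x^\top Q_Ix-\sum_{i\in I,\,j\notin I}Q_{i-j}x_iX_j\Big).
\end{equation}

\subsection{Completion of the proof}
Throughout, $u$ ranges over a bounded set, and the estimates are uniform on that set. Write $\theta_u=\theta+\varphi_nu$, with Hurst index $H_u$. Since $N^{-H_u}\sim N^{-H}$, we have $n\omega(N^{-H_u})\asymp N$. By monotonicity, $N_n(H_u)\asymp N$.

\medskip\noindent\emph{Step 1: truncating the perturbation.} Fix $A>1$, $\gamma\in(0,1/6)$ and an integer $B$. For $1\le j\le B$, put
\[
I_j(t)=\Big[\frac{j-1+t}B,\frac{j-t}B\Big],\qquad\mathcal A_j=\Big[\frac1{AN},\frac AN\Big]\times I_j(3\gamma),\qquad\mathcal A=\bigcup_j\mathcal A_j.
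\]
For $s\in[0,1]$, use the weight $\rho_{\theta_u}$ on $\mathcal A$ and the weight $\rho_{\theta_{su}}$ off $\mathcal A$. The resulting covariance is at least $\Sigma_{\theta_{su}}/2$ for large $n$. The corresponding density $p_s$ of $Z$ solves the heat equation
\[
\partial_sp_s=\frac12\iint_{\mathcal A^c}\partial_s\rho_{\theta_{su}}(a)\,\partial^2_{\psi_{a,b}}p_s\,da\,db.
\]
We have $|\partial_s\log\rho_{\theta_{su}}(a)|\le C|u|N^{-1/2}(1+|\log aN|)$. Write the integral in $b$ as an integral over $[0,a)$ of a sum over $b+a\Z$. Proposition \ref{prop:bumps} gives
\[
\|\partial_sp_s\|_{L^1}\le\frac{C|u|}{\sqrt N}\int_0^\infty(1+|\log aN|)\min\big(\Gamma(a),\sqrt{\nu(a)}\big)\frac{da}a,
\]
where $\nu(a)$ bounds the number of nonzero terms in the sum. The same calculation with $\mathcal A=\emptyset$ shows that
\begin{equation}\label{TV}
\|\PP^n_{\theta_u}-\PP^n_\theta\|_{TV}\le C|u|.
\end{equation}

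For our set $\mathcal A$, we have $\nu(a)\le6\gamma/a+CB$ when $1/A\le aN\le A$. Let $\widetilde\PP_u$ be the law of $Z$ at $s=0$. Then
\begin{equation}\label{trunc}
\|\PP^n_{\theta_u}-\widetilde\PP_u\|_{TV}\le|u|\,(CA^{-c}+C_A\sqrt\gamma)+o(1).
\end{equation}

\medskip\noindent\emph{Step 2: the likelihood ratio of the signal.} Let $I=\{1,\dots,n\}$. In the truncated model, the covariance of $(X_i)_{i\in\Z}$ is $\Sigma_\theta+\Xi$, where
\[
\Xi=\iint_{\mathcal A}(\rho_{\theta_u}-\rho_\theta)\,\psi_{a,b}\psi_{a,b}^\top\,da\,db
\]
is supported on $I\times I$. So $X_{\Z\setminus I}$ keeps its law and remains independent of $Y_I$. The vector $Q_I^{-1/2}Y_I$ has covariance $\mathrm{Id}+\Xi'$, where $\Xi'=Q_I^{1/2}\Xi Q_I^{1/2}$. If $\Lambda_u$ is the resulting Gaussian likelihood ratio, then $d\widetilde\PP_u/d\PP_\theta^n=\E[\Lambda_u\mid Z]$.

Consider the nonnegative matrices $Q_I^{1/2}\big(\iint_{\mathcal A_j}\rho_\theta\psi_{a,b}\psi_{a,b}^\top\big)Q_I^{1/2}$. Their sum is at most $\mathrm{Id}$, because it is the part of the covariance of $Q_I^{-1/2}Y_I$ that comes from $\mathcal A$. By a limiting argument, \eqref{bessel} applies to $y=Q*\psi_{a,b}$, and it gives
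\[
a^{2H}\Var(\psi_{a,b}\cdot Y)=a^{2H}\psi_{a,b}^\top Q_I\psi_{a,b}\le C\quad\text{on }\mathcal A.
\]
So each matrix has trace at most $C_AN/B$. If we insert in the integral a weight bounded by $w_0$, the operator norm is at most $w_0$ and the squared Hilbert--Schmidt norm is at most $C_Aw_0^2N/B$.

On $\mathcal A$ we have $\rho_{\theta_u}/\rho_\theta=1+2N^{-1/2}u\cdot w(a)+O(1/N)$, where $w(a)=(\log aN+\partial_H\log\kappa_H,\,1)$. Define
\[
S_j=\frac1{\sqrt N}\iint_{\mathcal A_j}w\rho_\theta\,\big((\psi_{a,b}\cdot Y)^2-\E(\psi_{a,b}\cdot Y)^2\big)\,da\,db,\qquad S=\sum_jS_j.
\]
The coordinates of $S_j$ are centred Gaussian quadratic forms, with variance at most $C_A/B$ and operator norm tending to zero. Hence $\E|S_j|^p\le C_{A,p}B^{-p/2}$, and each exponential moment is bounded for large $n$.

The matrix of the quadratic form in $\log\Lambda_u$ is $\frac12(\mathrm{Id}-(\mathrm{Id}+\Xi')^{-1})$. By the norm bounds above, it differs from the matrix of $u\cdot S$ by $o(1)$ in Hilbert--Schmidt norm. Therefore
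\begin{equation}\label{tilt}
\Lambda_u-e^{u\cdot S}/\E e^{u\cdot S}\longrightarrow0\quad\text{in }L^1.
\end{equation}

\medskip\noindent\emph{Step 3: factorisation.} Write $\approx$ for equality up to a term tending to zero in $L^1$. Put $\eta=\gamma/B$, $U=U^\eta$ and $V=V^\eta$.

Define $S_j^X$ by replacing $Y_i$ with $\sum_{l\in I_j(2\gamma)}Q_{i-l}X_l$ in $S_j$, keeping the same centring. Define $S_j^U$ by further replacing $X_l$ with $\sigma U_{l/n}$. By \eqref{Qfar}, and by \eqref{Q2} applied to $V$, each replacement changes the relevant $Y_i$ by $O(1/n)$ in $L^2$. It thus changes $\psi_{a,b}\cdot Y$ by $O(1/N)$, and $S_j$ by $O(N^{-1/2})$ in $L^1$. So $S_j\approx S_j^X\approx S_j^U$.

Let $\mathcal Z_j$ be generated by $Z_{I_j(\gamma)}$, and let $\mathcal U_j$ be generated by $(\sigma U_{i/n}+\xi_i)_{i\in I_j(\gamma)}$. The $\mathcal U_j$ are independent. We claim that, for uniformly bounded functions $F$ of $X_{I_j(\gamma)}$,
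\begin{equation}\label{V}
\E[F\mid\mathcal Z_j,V]\approx\E[F\mid\mathcal Z_j].
\end{equation}

On $I_j(\gamma)$, the process $U$ is independent of $V$. Its Cameron--Martin space contains all smooth functions on this interval, by the lower bound on its spectral density. So the joint law of $W^H|_{I_j(\gamma)}$ and $V$ has a density $\mathcal D$ with respect to the product of its marginals. This density does not depend on $n$. Let $\E^\circ$ denote expectation under the product law, and put $\mathcal D_n=\E^\circ[\mathcal D\mid\mathcal Z_j,V]$.

Each $W_t^H$, $t\in I_j(\gamma)$, can be estimated consistently from $\mathcal Z_j$, by Lemma \ref{lem:loc}. Approximating $\mathcal D$ by bounded continuous functions of finitely many values of $W^H$ and $V$, we get $\E^\circ|\mathcal D-\mathcal D_n|\to0$. By Bayes' formula, the $L^1$ error in \eqref{V} equals
\[
\E^\circ\big|\E^\circ\big[(F-\E[F\mid\mathcal Z_j])(\mathcal D-\mathcal D_n)\mid\mathcal Z_j,V\big]\big|.
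\]
This tends to zero, which proves the claim.

Now let $\phi_1,\dots,\phi_B$ be bounded Lipschitz functions. Applying Proposition \ref{prop:stab} to one factor at a time gives
\[
\E\Big[\prod_j\phi_j(S_j^X)\Bigm|Z\Big]\approx\prod_j\E[\phi_j(S_j^X)\mid\mathcal Z_j].
\]
By \eqref{V},
\[
\E[\phi_j(S_j^X)\mid\mathcal Z_j]\approx\E[\phi_j(S_j^U)\mid\mathcal Z_j,V]=\E[\phi_j(S_j^U)\mid\mathcal U_j]\approx\E[\phi_j(S_j)\mid\mathcal U_j].
\]
The exponential moments allow us to pass to $\phi_j(s)=e^{u\cdot s}$ by truncation. Taking expectations also gives $\E e^{u\cdot S}-\prod_j\E e^{u\cdot S_j}\to0$. With \eqref{tilt}, we obtain
\begin{equation}\label{product}
\frac{d\widetilde\PP_u}{d\PP_\theta^n}\approx\prod_{j=1}^B\frac{\E[e^{u\cdot S_j}\mid\mathcal U_j]}{\E e^{u\cdot S_j}}.
\end{equation}

\medskip\noindent\emph{Step 4: expansion.} Put $T_j=\E[S_j\mid\mathcal U_j]$, $\zeta_n=\sum_jT_j$ and $\mathcal I_n=\Cov\zeta_n$. The $j$th factor in \eqref{product} is $1+u\cdot T_j+R_j$. The pairs $(T_j,R_j)$ are independent and centred. By the moment bounds of Step 2, $\E|T_j|^4+\E R_j^2\le C'B^{-2}$, where $C'$ depends on $A$ and on the range of $u$, but not on $B$.

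Consequently, each of
\[
\max_j(|T_j|+|R_j|),\qquad\sum_jR_j,\qquad\sum_j(u\cdot T_j+R_j)^2-u^\top\mathcal I_nu
\]
tends to zero in probability as $n\to\infty$ and then $B\to\infty$. In this iterated limit, the logarithm of the product is $u^\top\zeta_n-\frac12u^\top\mathcal I_nu+o_\PP(1)$. By Lyapunov's theorem, the Prokhorov distance from the law of $\zeta_n$ to $\mathcal N(0,\mathcal I_n)$ also tends to zero.

For each integer $q$, choose $A$, then $\gamma$, then $B$, so that these errors and those in \eqref{trunc} and \eqref{product} are at most $1/q$ for $|u|\le q$ and all large $n$. Then let $q=q_n\to\infty$ slowly. For bounded $u$ we get
\[
d\PP^n_{\theta_u}/d\PP^n_\theta\approx\exp\big(u^\top\zeta_n-\tfrac12u^\top\mathcal I_nu+o_\PP(1)\big).
\]

It remains to bound $\mathcal I_n$. Suppose that it is unbounded. Then, along a subsequence, the likelihood ratio tends to zero in probability for some vectors $u_n$ of any prescribed small norm. This contradicts \eqref{TV}. So $\mathcal I_n$ is bounded, and we may take logarithms in the last display.

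Suppose next that $u_n^\top\mathcal I_nu_n\to0$ along a subsequence of unit vectors. Then $\|\PP^n_{\theta_{Ru_n}}-\PP^n_\theta\|_{TV}\to0$ for every $R$. For large $R$, this contradicts the uniform tightness in Theorem \ref{thm:clt}, applied with $f$ known.

Finally, the expansion at the two coordinate vectors shows that $\zeta_n$ equals a function of $Z$ up to $o_\PP(1)$. We replace it by that function. \qed

\subsection{Proof of Proposition \ref{prop:bumps}}
We begin with a single direction. Let $e$ have at most $q$ nonzero entries, with $|e|_\infty\le C\delta$. Let $G$ be standard Gaussian and independent of $\xi$. We claim that
\begin{equation}\label{onebump}
\iota(e):=\E\big(\E[G^2-1\mid Ge+\xi]\big)^2\le Cr\log^2(3/r),\qquad r=\min(1,q\omega(\delta)).
\end{equation}
Let $p_x$ be the density of $xe+\xi$, and put $\bar p=\E p_G$. If $\phi$ is bounded and $\E\phi(G)=0$, Cauchy--Schwarz gives
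\[
\big(\E[\phi(G)(p_G-\bar p)]\big)^2\le4\|\phi\|_\infty^2\,\bar p\ \E(\sqrt{p_G}-\sqrt{\bar p})^2.
\]
Divide by $\bar p$ and integrate. With $G'$ an independent copy of $G$, convexity and \eqref{doubling} give
\[
\E\big(\E[\phi(G)\mid Ge+\xi]\big)^2\le4\|\phi\|_\infty^2\,\E h^2(p_G,p_{G'})\le C\|\phi\|_\infty^2\,q\omega(\delta).
\]
Take for $\phi$ the centred version of $(x^2-1)1_{x^2\le4\log(3/r)}$. The remainder has variance at most $Cr$. Since also $\iota(e)\le2$, this proves \eqref{onebump}.

Put $e_l=ca^H\psi_{a,b+al}$, with $c$ small. By \eqref{bessel}, the signal can be written as $X^\circ+\sum_{l\in\mathcal L}G_le_l$, where the $G_l$ are i.i.d.\ standard Gaussian and independent of $X^\circ$. Gaussian integration by parts gives $\partial^2_{e_l}p=p\,\E[G_l^2-1\mid Z]$. If the $e_l$ have disjoint supports, conditioning also on $X^\circ$ makes the conditional expectations independent. In that case
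\[
\Big\|\sum_l\partial^2_{e_l}p\Big\|_{L^1}\le\Big(\sum_l\iota(e_l)\Big)^{1/2}.
\]
At most one index $l$ has $\psi(-(b+al)/a)\ne0$. We treat it separately, and the other $e_l$ have disjoint supports. This proves the bound $C\sqrt{|\mathcal L|}$. It also settles the range $1/N<a\le1$, where at most $C/a$ of the $e_l$ are nonzero.

Let $a\le1/N$. The disjoint vectors number at most $\min(n,2+1/a)$, and we use \eqref{onebump} with $q=na+1$ and $\delta=a^H$. For the exceptional vector we use $q=n$. In both cases $r\ge c(aN)^3$, by \eqref{doubling}. Assumption \ref{A1} then gives
\[
\sum_l\iota(e_l)\le Cn\omega(a^H)\log^2\frac3{aN}\le CN(aN)^{\alpha H}\log^2\frac3{aN}.
\]

For $a>1$, at most two of the $e_l$ are nonzero, and $|e_l|_\infty\le Ca^{H-1}$. By \eqref{onebump}, $\iota(e_l)\le C\min(1,na^{-\alpha(1-H)})^{1/2}$. These bounds give the stated $\Gamma$. \qed

\subsection{Proof of Proposition \ref{prop:stab}}
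Put $\delta=N^{-H}$, $k=\lceil n/N\rceil$ and $\mathcal Z=Z_{I'}$. Apply Lemma \ref{lem:loc} with $g=f$ and a large exponent, and truncate the estimator at $\pm n$. For any window $\mathcal K$ of $k$ consecutive observations within distance $3k$ of $i$, this gives
\begin{equation}\label{postvar}
\E\Var(X_i\mid Z_{\mathcal K})\le C\delta^2.
\end{equation}

Let $I^t$ be the closed $t$-neighbourhood of $I$. Fix an integer $q$, and choose $\tau>0$ with $I^{(2q+1)\tau}\subset I'$. The variables $M_t=\E[F\mid\mathcal Z,X_{\Z\setminus I^t}]$ form a reverse martingale bounded by one. So some $t\in\{0,2\tau,\dots,2(q-1)\tau\}$ satisfies $\E(M_t-M_{t+2\tau})^2\le1/q$. Write $M=M_{t+2\tau}$.

The observations outside $I'$ add nothing once $X_{\Z\setminus I'}$ is given. By the tower property, it suffices to show that $\E|M-\E[M\mid\mathcal Z]|$ is small.

\medskip\noindent\emph{Step 1: $M$ can also be read from the inside.} The conditional density of $X_{I^t}$ that defines $M_t$ is proportional to \eqref{gibbs} times $\prod_{i\in I^t}f(Z_i-x_i)$. The signal outside $I^{t+\tau}$ enters only through a factor $e^{-x\cdot v}$, and $\E|v|_2^2\le C_\tau/n$ by \eqref{Qfar}.

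By \eqref{postvar}, the ball $\{x:|x-\E[X_{I^t}\mid\mathcal Z]|_2^2\le n\delta\}$ contains $X_{I^t}$ with probability at least $1-C\delta$. On this ball, the oscillation of $x\cdot v$ is $O_\PP(\sqrt\delta)$.

Let $M'$ be the mean of $F$ under the same density, restricted to the ball and with $v$ replaced by $0$. Set $M'=0$ if this is undefined. Then $M'$ is a function of $(\mathcal Z,X_{I^{t+\tau}})$, and $\E|M'-M_t|\to0$. Hence
\begin{equation}\label{inside}
\E|M'-M|\le q^{-1/2}+o(1).
\end{equation}

\medskip\noindent\emph{Step 2: rotating three posterior samples.} Given $\mathcal Z$, let $X^1,X^2,X^3$ be independent draws from the conditional law of $X$. Fix a small $\beta>0$ and put $r=\lceil\beta k\rceil$. Let $\vartheta$ be a smooth function of the index that equals $2\pi/3$ on $I^{t+\tau}$ and falls to $0$ over the $r$ indices on either side, with $|\vartheta^{(j)}|\le Cr^{-j}$ for $j\le3$. Call $J$ the set of these $2r$ indices.

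Let $\mathcal R_\pm$ rotate each triple $(X_i^1,X_i^2,X_i^3)$ about the axis $(1,1,1)$ by the angle $\pm\vartheta_i$. On $I^{t+\tau}$ this permutes the three samples cyclically. Outside $I^{t+\tau}\cup J$ it does nothing.

The rotation moves finitely many coordinates and preserves Lebesgue measure. By \eqref{gibbs}, it multiplies the conditional density of these coordinates by $e^{-\mathcal E_\pm}\Pi_\pm$. Here $\mathcal E_\pm$ is the change in the Gaussian exponent, and $\Pi_\pm$ is the ratio of the noise likelihoods. Only the indices in $J$ contribute to $\Pi_\pm$. For any $\Phi\ge0$, a change of variables gives
\begin{equation}\label{change}
\E\big[(\Phi\circ\mathcal R_\pm)\,e^{-\mathcal E_\pm}\Pi_\pm\big]\le\E\Phi.
\end{equation}

\medskip\noindent\emph{Step 3: the Gaussian cost.} Let $\Delta_i$ be the projection of $(X_i^1,X_i^2,X_i^3)$ on the plane orthogonal to $(1,1,1)$. The terms that are odd in $\vartheta$ cancel, so
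\[
\mathcal E_++\mathcal E_-=-\sum_{i,j}Q_{i-j}\big(1-\cos(\vartheta_i-\vartheta_j)\big)\,\Delta_i\cdot\Delta_j.
\]
By \eqref{postvar}, $\E|\Delta_i|^2\le C\delta^2$ for $i\in I'$. Each sample has the law of $X$, so $\E|\Delta_i-\Delta_j|^2\le C(|i-j|/n)^{2H}$ for all $i,j$. We bound the sum in $L^1$ over three sets of pairs.

If one index is outside $I'$, the other must lie in the support of $\vartheta$. These pairs contribute at most $C_\tau\delta=o(1)$, by \eqref{Qfar}.

For $|m|>r$, at most $C|m|$ indices have $\vartheta_i\ne\vartheta_{i+m}$. By \eqref{Q1}, the pairs in $I'$ with $|i-j|>r$ contribute at most $C\delta^2(n/r)^{2H}$.

For $|i-j|\le r$, only $O(r)$ values of $i$ occur. Write $2\Delta_i\cdot\Delta_j=|\Delta_i|^2+|\Delta_j|^2-|\Delta_i-\Delta_j|^2$. The first two terms contribute at most $C\delta^2(n/r)^{2H}$, by \eqref{Q2} with $\chi(m)=1-\cos(\vartheta_{i+m}-\vartheta_i)$. The third contributes at most
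\[
Cr\sum_{m=1}^rm^{-2-2H}(m/r)^2m^{2H}\le C.
\]

Thus $\E|\mathcal E_++\mathcal E_-|\le C\beta^{-2}$ for large $n$, with $C$ independent of $q$ and $\tau$. So $\min(\mathcal E_+,\mathcal E_-)\le\beta^{-3}$ with probability at least $1-C\beta$.

\medskip\noindent\emph{Step 4: the likelihood cost.} Let $\varpi$ be the law of $X$ given $Z_{I'\setminus J}$. For $z\in\R^J$, put $\ell_x(z)=\prod_{i\in J}f(z_i-x_i)$ and $\bar\ell=\int\ell_x\,\varpi(dx)$.

Define $\PP^\circ$ by keeping the law of $Z_{I'\setminus J}$ and giving $(X^1,X^2,X^3,Z_J)$ the conditional law $\varpi^{\otimes3}\otimes\bar\ell(z)dz$. Then $d\PP/d\PP^\circ=\prod_{j=1}^3(\ell_{X^j}/\bar\ell)(Z_J)$.

Let $x$ be one of the three samples or one of their six rotated versions. Let $X^4$ be a further independent draw from $\varpi$. Each $x_i$ is a combination of $X_i^1,X_i^2,X_i^3$ with bounded coefficients summing to one. So \eqref{postvar}, with a window disjoint from $J$, gives $\E^\circ|x_i-X_i^4|^2\le C\delta^2$ for $i\in J$. By \eqref{doubling},
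\[
\E^\circ\big|(\ell_x/\bar\ell)(Z_J)-1\big|\le\E^\circ\|\ell_x-\ell_{X^4}\|_{L^1}\le2\Big(\sum_{i\in J}\E^\circ\omega(|x_i-X_i^4|)\Big)^{1/2}\le C\sqrt\beta.
\]
Hence all nine ratios are within $\beta^{1/4}$ of one, with $\PP^\circ$-probability at least $1-C\beta^{1/4}$. On this event $d\PP/d\PP^\circ\ge(1-\beta^{1/4})^3$, so its $\PP$-probability is also at least $1-C\beta^{1/4}$. On it, both $\Pi_+$ and $\Pi_-$ are at least $1/2$.

\medskip\noindent\emph{Step 5: conclusion.} By Steps 3 and 4, with probability at least $1-C\beta^{1/4}$, one of the two signs satisfies $e^{-\mathcal E_\pm}\Pi_\pm\ge c_\beta:=\frac12\exp(-\beta^{-3})$.

Put $\Phi=\sum_{j=1}^3|M'(X^j)-M(X^j)|$. The rotations permute the values $M'(X^j)$ cyclically and fix the values $M(X^j)$. So, for either sign,
\[
|M(X^1)-M(X^2)|\le\Phi+\Phi\circ\mathcal R_\pm.
\]
By \eqref{inside} and \eqref{change},
\[
\E|M-\E[M\mid\mathcal Z]|\le\E|M(X^1)-M(X^2)|\le C\beta^{1/4}+3\Big(1+\frac2{c_\beta}\Big)\big(q^{-1/2}+o(1)\big).
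\]
Let $n\to\infty$, then $q\to\infty$, and then $\beta\to0$. \qed

\section{Proofs of Theorems \ref{thm:opt} and \ref{thm:iff}}\label{sec:opt}

\subsection{Proof of Theorem \ref{thm:opt}}
(i) Fix an interior $\theta$. Take $u=(u_1,0)$, with $u_1>0$ so small that the total variation distance in \eqref{TV} is at most $1/2$. The Hurst indices of $\theta$ and $\theta_u$ differ by $u_1N^{-1/2}$. Their values of $\sigma$ differ by at least $cu_1N^{-1/2}\log n$. Since $N_n(H_u)\asymp N$, Le Cam's two-point inequality gives both lower rates.

(ii) We use Le Cam's discretisation \cite{LY}. Let $N^*$ be the power of two closest to $\widehat v_n^{-2}$, and let $\varphi^*$ be $\varphi_n$ with $N^*$ in place of $N$. Round the coordinates of $(\varphi^*)^{-1}\widehat\theta_n$ to integers, and multiply by $\varphi^*$ to obtain $\theta^*$.

Interpolate the exact log-likelihood by a quadratic polynomial at the six points $\theta^*+\varphi^*v$, where $v_1,v_2$ are nonnegative integers with $v_1+v_2\le2$. Let $\widehat\theta_n^{\,\rm eff}$ be the maximiser of this polynomial if it is well defined, and $\widehat\theta_n$ otherwise.

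By Theorem \ref{thm:clt}, outside an event of arbitrarily small probability, $(N^*,\theta^*)$ lies in a deterministic set of bounded cardinality. On this set, $\varphi_n^{-1}(\theta^*-\theta)$, $\varphi_n^{-1}\varphi^*$ and $(\varphi^*)^{-1}\varphi_n$ are bounded. So Theorem \ref{thm:lan} applies at all six points. In the coordinate $u$, the polynomial equals a constant plus $u^\top\zeta_n-\frac12u^\top\mathcal I_nu$, up to errors $o_\PP(1)$ in its coefficients. Its maximiser is $\mathcal I_n^{-1}\zeta_n+o_\PP(1)$. \qed

\subsection{Proof of Theorem \ref{thm:iff}}
Suppose that $I(f)=\int f'^2/f$ is finite. Then $\omega(\delta)\sim I(f)\delta^2/4$ as $\delta\to0$. So Assumption \ref{A1} holds with $\alpha=1$ and $c_0=1/2$, and $N\sim(nI(f)/4)^{1/(2H+1)}$ uniformly on $\Theta$. Theorem \ref{thm:opt}(i) shows that $n^{-1/(4H+2)}$ is a lower rate.

For an arbitrary noise distribution, add to the data independent variables with density $s^{-1}K(\cdot/s)$, where $s>0$ is fixed. The new noise has a known smooth density with Fisher information $I_s\le s^{-2}$. Theorem \ref{thm:clt} applies and gives the rate $n^{-1/(4H+2)}$.

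The constant $C$ in that theorem does not depend on $s$, since $\alpha$ and $c_0$ do not. Hence, if $I_s\ge4$, then for every $t>0$
\[
\limsup_{n\to\infty}\ \inf_{\widehat H}\ \sup_{\theta\in\Theta}\PP^n_\theta\big(n^{1/(4H+2)}|\widehat H-H|\ge t\big)\le\PP\big(C|G|\ge t(I_s/4)^{1/6}\big).
\]
Set the Fisher information equal to $+\infty$ for distributions without an absolutely continuous density. It is then lower semicontinuous under weak convergence \cite[Chapter 4]{Hu}. If it is infinite for the original noise, we get $I_s\to\infty$ as $s\to0$. The left side is therefore zero for every $t>0$, and $n^{-1/(4H+2)}$ is not a lower rate. \qed

\begin{thebibliography}{CHLRS}

\bibitem[BF]{BF} A. Brouste and M. Fukasawa. Local asymptotic normality property for fractional Gaussian noise under high-frequency observations. \emph{Ann. Statist.} 46, 2018.

\bibitem[BGJ]{BGJ} M. Bibinger, A. Gr\"uber and M. Jirak. Asset-specific limit order microstructure noise: parameter estimation and empirical evidence. arXiv:2608.05838.

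\bibitem[BJR]{BJR} M. Bibinger, M. Jirak and M. Rei\ss. Volatility estimation under one-sided errors with applications to limit order books. \emph{Ann. Appl. Probab.} 26, 2016.

\bibitem[CDP]{CDP} W.-K. Chen, N. Dafnis and G. Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} 280, 2015.

\bibitem[CHLRS]{CHLRS} C. Chong, M. Hoffmann, Y. Liu, M. Rosenbaum and G. Szymanski. Statistical inference for rough volatility: minimax theory. arXiv:2210.01214.

\bibitem[CV]{CV} S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

\bibitem[GH]{GH} A. Gloter and M. Hoffmann. Estimation of the Hurst parameter from discrete noisy data. \emph{Ann. Statist.} 35, 2007.

\bibitem[GLPV]{GLPV} S. Gupta, J. C. H. Lee, E. Price and P. Valiant. Finite-sample maximum likelihood estimation of location. arXiv:2206.02348.

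\bibitem[Hu]{Hu} P. J. Huber. \emph{Robust Statistics}. Wiley, 1981.

\bibitem[IH]{IH} I. A. Ibragimov and R. Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.

\bibitem[IL]{IL} J. Istas and G. Lang. Quadratic variations and estimation of the local H\"older index of a Gaussian process. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 33, 1997.

\bibitem[LY88]{LY88} L. Le Cam and G. L. Yang. On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.} 16, 1988.

\bibitem[LY00]{LY} L. Le Cam and G. L. Yang. \emph{Asymptotics in Statistics: Some Basic Concepts}. Second edition, Springer, 2000.

\bibitem[Pf]{Pf} C.-E. Pfister. On the symmetry of the Gibbs states in two dimensional lattice systems. \emph{Comm. Math. Phys.} 79, 1981.

\bibitem[ST]{ST} G. Szymanski and T. Takabatake. Asymptotic efficiency for fractional Brownian motion with general noise. arXiv:2311.18669.

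\bibitem[Szy]{Szy} G. Szymanski. Optimal estimation of the rough Hurst parameter in additive noise. arXiv:2205.13035.

\bibitem[vH]{vH} R. van Handel. The stability of conditional Markov processes and Markov chains in random environments. \emph{Ann. Probab.} 37, 2009.

\bibitem[WG]{WG} Q. Wang and C. Gao. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

\bibitem[XLTK]{XLTK} G. Xu, H. Liu, L. Tong and T. Kailath. A least-squares approach to blind channel identification. \emph{IEEE Trans. Signal Process.} 43, 1995.

\bibitem[ZX]{ZX} C. Zhang and W. Xiao. Local asymptotic normality for partially observed fractional stochastic volatility models with non-Gaussian noise. arXiv:2612.36936.

\end{thebibliography}

\end{document}
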